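# PAC$^m$-Bayes from One Tangent Line

Claude

*Autonomous unpublished manuscript*

### A Direct Proof of the Multisample Bound on the Predictive Risk

## Abstract

The PAC$^m$-Bayes theorem of Morningstar, Alemi and Dillon says that a multisample training loss bounds the true predictive risk, and that this loss decreases with the number of samples $m$. We prove the full theorem, uniformly over posteriors, with no auxiliary lemmas. The only estimates are $\log u\le u-1$ and Markov's inequality, and both can be recovered from degenerate cases of the theorem itself. The same tangent line shortens the proof of the accompanying sub-Gaussian bound on the slack. It also removes every $\log m$ term from that bound when the inverse temperature satisfies $\beta\ge 1/m$.

## 1 INTRODUCTION

Draw $m$ parameters from a posterior and evaluate the PAC$^m$ training loss once. The true predictive risk differs from this number by a constant and by the logarithms of two ratios. For all but an unlikely set of training samples, both ratios have mean at most one, whatever the posterior. Since

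$$\log u\le u-1,\tag{1}$$

their logarithms have mean at most zero. The PAC$^m$-Bayes bound follows.

Morningstar, Alemi and Dillon (2022), henceforth MAD, introduced this bound to justify training misspecified Bayesian models with a log-average-likelihood. Their proof passes through an auxiliary population risk and four lemmas. A separate leave-one-out construction gives monotonicity in $m$. We work with a single draw and average only at the end. Our contributions are:

1. We prove both claims of MAD's Theorem 1 by applying (1) to three explicit ratios.
2. We prove a sharper form of their slack bound (their Theorem 2) by applying (1) to a fourth ratio.
3. We show that Theorem 1 implies each of the two inequalities used to prove it.

The complete proofs are in Appendix C.

## 2 PREDICTIVE AND INFERENTIAL RISKS

The data $X^n=(X_1,\dots,X_n)$ are i.i.d. from $\nu$. The prior $r$ is a probability distribution on parameters that does not depend on the data. The likelihood $p(x|\theta)$ is jointly measurable. As in MAD, it takes values in $(0,\infty)$ on the supports of $\nu$ and $r$, to which we restrict attention.

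For a distribution $q$ on parameters, the *predictive density* and the *true predictive risk* are

$$p_q(x)=\mathbb E_{q}[p(x|\Theta)],\qquad \mathcal P[q]=-\mathbb E_\nu[\log p_q(X)].$$

For $\beta>0$ and an observed sample $x^n$, the *PAC-inferential risk* is

$$\widetilde{\mathcal R}_n[q]=-\frac1n\sum_{i=1}^n\mathbb E_q[\log p(x_i|\Theta)]+\frac{1}{\beta n}\mathrm{KL}[q;r].$$

We write $q^m$, $r^m$ and $\nu^n$ for product measures. Expectations may be infinite. An inequality is asserted whenever the expressions in it are defined, that is, whenever they involve no $\infty-\infty$. With $\log 0=-\infty$, inequality (1) holds for all $u\ge0$.

## 3 PAC-BAYES

Classical PAC-Bayes theory shows that $\widetilde{\mathcal R}_n[q]$, plus a term free of $q$, bounds the *true inferential risk* $-\mathbb E_\nu\mathbb E_q[\log p(X|\Theta)]$ with high probability (Alquier et al., 2016; Germain et al., 2016). Its central tool is the Donsker–Varadhan inequality, or compression lemma:

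$$\mathbb E_q[f]\le \mathrm{KL}[q;r]+\log\mathbb E_r[e^f].$$

The left side is linear in $q$, while $\mathcal P[q]$ is not. MAD therefore first bound $\mathcal P[q]$ by a risk that is linear in $q^m$, and then apply the lemma on the product space. Our proof invokes none of these results.

## 4 PAC$^m$-BAYES

For $\Theta^m=(\Theta_1,\dots,\Theta_m)$ and $1\le k\le m$, write

$$g_k(x)=\frac1k\sum_{j=1}^k p(x|\Theta_j),\qquad \lambda=\beta mn.$$

The PAC$^m$ risk, the generalization gap and the slack are

$$
\begin{aligned}
\widetilde{\mathcal P}_{m,n}[q]&=-\frac1n\sum_{i=1}^n\mathbb E_{q^m}[\log g_m(x_i)]+\frac1{\beta n}\mathrm{KL}[q;r],\\
\Delta(X^n,\Theta^m)&=\frac1n\sum_{i=1}^n\log g_m(X_i)-\mathbb E_\nu[\log g_m(X)],\\
\psi&=\frac1\lambda\log\mathbb E_{\nu^n}\mathbb E_{r^m}\big[e^{\lambda\Delta}\big].
\end{aligned}
$$

**Theorem 1 (MAD).** *Let $m,n\in\mathbb N$, $\beta\in(0,\infty)$ and $\xi\in(0,1)$. With probability at least $1-\xi$ over $X^n$, simultaneously for all $q\ll r$,*

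$$\mathcal P[q]\le\widetilde{\mathcal P}_{m,n}[q]+\psi-\frac{\log\xi}{\beta mn}.\tag{2}$$

*Moreover, for every sample, every $q\ll r$ and every $m\ge2$,*

$$\widetilde{\mathcal P}_{m,n}[q]\le\widetilde{\mathcal P}_{m-1,n}[q]\le\widetilde{\mathcal P}_{1,n}[q]=\widetilde{\mathcal R}_n[q].\tag{3}$$

*Proof.* See Appendix C.1. *Sketch:* put $c=\psi-\lambda^{-1}\log\xi$, draw $\Theta^m\sim q^m$, and apply (1) to

$$\frac{g_m}{p_q},\qquad \frac{e^{\lambda(\Delta-c)}}{\prod_j\frac{dq}{dr}(\Theta_j)},\qquad \frac{g_k}{g_m}.$$

The first two ratios give (2), and the third gives (3). ∎

The bound (2) is informative only when $\psi<\infty$. For $s^2$-sub-Gaussian log-likelihoods, MAD prove

$$\psi\le\tfrac12s^2\beta m+\Big(1+\frac1{\beta m}\Big)\log m.\tag{4}$$

The right side is at least $\log m$ for every $\beta$. Theorem 2 (Appendix C.2) implies (4) under the same assumption, and gives $\psi\le\frac12s^2\beta m$ whenever $\beta m\ge1$. At $\beta=1/m$ the slack is therefore at most $s^2/2$, for every $m$.

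## 5 TWO ILLUSTRATIVE TOY EXAMPLES

Two degenerate models show that any proof of Theorem 1 also establishes both estimates that we use. Densities in this section are taken with respect to $\nu$.

**A constant likelihood gives the tangent line.** Let $p\equiv1$, so that $\mathcal P[q]=\psi=0$. Then (2) does not depend on the sample, and letting $\xi\uparrow1$ gives $\mathrm{KL}[q;r]\ge0$. Fix $u>0$. On a two-point parameter space take $q=(\varepsilon,1-\varepsilon)$ and $r=(u\varepsilon,1-u\varepsilon)$. Then

$$0\le\mathrm{KL}[q;r]=\varepsilon\,(u-1-\log u)+O(\varepsilon^2).$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives (1).

**A single parameter gives Markov's inequality.** Let the parameter space be one point, with $m=n=\beta=1$. Take $p=Y/\mathbb E_\nu Y$, where $Y$ is integrable and bounded below by a positive constant. Then $\psi=\mathcal P[q]$, and (2) says that $Y\le\mathbb E_\nu Y/\xi$ with probability at least $1-\xi$. For a general integrable $Y\ge0$, apply this to $Y+\varepsilon$ and let $\varepsilon\downarrow0$.

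## 6 RELATED WORK

The closest work is MAD, to whom Theorem 1 is due. Their argument builds on Masegosa (2020). Zecchin et al. (2022) extend the bound to tempered logarithms by similar steps. McLatchie et al. (2026) also use Jensen's inequality and a Gibbs measure on the product space, to analyze particle approximations of predictively oriented posteriors.

The shortest earlier route we know replaces MAD's proof of the compression lemma with a direct change of measure and Jensen's inequality (Germain et al., 2009; for a recent instance, Lerasle and Roche, 2026). Appendix A compares our proof with that route as well. From the PAC-Bayes literature we borrow the standard device of applying Markov's inequality to a prior average, which makes the bound uniform in $q$. Changing measure with a tangent line underlies the variational bounds of Nguyen et al. (2010); see Ohnishi and Honorio (2021) for PAC-Bayes applications. Keeping the log density ratio unaveraged is familiar from single-draw bounds (Catoni, 2007; Blanchard and Fleuret, 2007).

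Monotonicity in $m$ comes from Burda et al. (2016), who average over subsets of the draws. Mattei and Frellsen (2022) trace a more general result to Marshall and Proschan (1965). Those arguments cover every concave function. We specialize to the logarithm and combine two classical facts. One is the textbook identity $\mathbb E[S_k/S_m]=k/m$ for partial sums of positive i.i.d. variables. The other is that a ratio of mean at most one orders expected logarithms, as in log-optimal investment (Bell and Cover, 1980).

The key inequality (7) in Theorem 2 is a form of the superadditivity of the geometric mean (Hardy et al., 1952). We derive it with the mixture responsibilities of the EM algorithm (Dempster et al., 1977). These ingredients are all old. Our contribution is the proof of Theorem 1 assembled from them, and the sharper bound on $\psi$.

## 7 CONCLUSION

The PAC$^m$-Bayes theorem follows from computing the means of three ratios. A fourth ratio controls its sub-Gaussian slack, and shows that this slack need not grow with the number of samples.

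---

## A Quick Reference: Comparing Proofs of Theorem 1

| | MAD | MAD with a direct change of measure | Appendix C.1 |
|---|---|---|---|
| Inequalities invoked | Jensen, Gibbs, compression, Markov | Jensen (three times), Markov | (1) (three times), Markov |
| Tilted measure | constructed | none | none |
| Intermediate risk $-\mathbb E_\nu\mathbb E_{q^m}\log g_m$ | used | used | none |
| Expectations exchanged | signed, unbounded integrand | signed, unbounded integrand | nonnegative integrand |
| Monotonicity in $m$ | $m$ leave-one-out mixtures | $m$ leave-one-out mixtures | one bounded ratio |

## B FAQ

### B.1 Is this Jensen's inequality in disguise?

Jensen's inequality for the logarithm follows from (1), so the proofs share a root. Section 5 shows that Theorem 1 itself contains (1). The saving lies in the surrounding constructions. Jensen's inequality requires writing one quantity as an average of others, which is why the leave-one-out mixtures appear. Inequality (1) requires only the mean of a ratio. Because it holds pointwise, it also lets the term $\mathbb E_\nu\log g_m$ cancel before any average over the posterior is taken.

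### B.2 What does Theorem 2 give at MAD's tuned temperature?

Let $\ell=\log\max(e,m)$ and $\beta^*=\sqrt{2\ell}/(ms)$. Theorem 2 gives $\psi\le s\sqrt{2\ell}$. For $m\ge3$, substituting $\beta^*$ into (4) gives $s\sqrt{2\ell}+\log m$.

The last display in MAD's Theorem 2 reports this substitution as $s(\ell+1)/\sqrt{2\ell}+\log m$. We do not reproduce that display, because it is false in general, as the following example shows. The slip affects neither Theorem 1 nor (4).

Take $n=m=1000$. Let $\nu$ be uniform on $\{1,\dots,4m\}$ and $r$ uniform on $\{1,\dots,m\}$. Let $p(x|\theta)\propto e^{a\mathbf 1\{x=\theta\}}$ with $a=s\sqrt{2\ell}$. The Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013) states that for $Y\sim\mathrm{Bernoulli}(\rho)$ with $0<\rho<\frac12$,

$$\log\mathbb E\,e^{u(Y-\rho)}\le\frac{(1-2\rho)\,u^2}{4\log((1-\rho)/\rho)}\qquad(u\in\mathbb R).$$

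With $\rho=1/(4m)$ the right side is at most $u^2/(4\ell)$. Each log-likelihood is therefore $s^2$-sub-Gaussian.

With probability $m!/m^m\ge e^{-m}$, the $m$ prior draws are distinct. In that case $\log g_m(x)-\mathbb E_\nu\log g_m\ge\frac34(a-\ell)$ for all $x\le m$, a set of $\nu$-measure $\frac14$. Hence at $\beta=\beta^*$,

$$\psi\ge\frac34(a-\ell)-\frac{1+\log4}{\beta^*m}=\frac{s}{\sqrt{2\ell}}\Big(\frac{3\ell}2-1-\log4\Big)-\frac{3\ell}4.$$

Since $\ell/2>2+\log4$, this exceeds $s(\ell+1)/\sqrt{2\ell}+\log m$ for large $s$.

## C Proofs

### C.1 PAC$^m$-Bayes Theory

**Proof of Theorem 1.**

*For the first claim.* Suppose that $\psi$ is finite and put $c=\psi-\lambda^{-1}\log\xi$. As a function of the sample, $\mathbb E_{r^m}[e^{\lambda(\Delta-c)}]$ has mean $\xi$. By Markov's inequality, with probability at least $1-\xi$,

$$\mathbb E_{r^m}\big[e^{\lambda(\Delta-c)}\big]\le1.\tag{5}$$

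Fix a sample satisfying (5), and then any $q\ll r$. We may assume $\mathcal P[q]>-\infty$, so that $0<p_q<\infty$ holds $\nu$-almost surely. Draw $\Theta^m\sim q^m$ and let $H=\prod_j\frac{dq}{dr}(\Theta_j)$, which lies in $(0,\infty)$ almost surely. Write

$$L=-\frac1n\sum_{i=1}^n\log g_m(x_i)+\frac{\log H}\lambda,\qquad A=\mathbb E_\nu\Big[\frac{g_m(X)}{p_q(X)}\Big],\qquad B=\frac{e^{\lambda(\Delta-c)}}{H}.$$

By linearity, Tonelli's theorem and (5) respectively,

$$\mathbb E_{q^m}L=\widetilde{\mathcal P}_{m,n}[q],\qquad \mathbb E_{q^m}A=1,\qquad \mathbb E_{q^m}B=\mathbb E_{r^m}\big[e^{\lambda(\Delta-c)}\mathbf 1\{H>0\}\big]\le1.\tag{6}$$

In particular $A$ and $B$ are almost surely finite, and

$$
\begin{aligned}
\mathcal P[q]&\le-\mathbb E_\nu[\log g_m(X)]+(A-1)&&\text{by (1) at }u=g_m/p_q\\
&=L+c+\lambda^{-1}\log B+(A-1)&&\text{by the definition of }\Delta\\
&\le L+c+\lambda^{-1}(B-1)+(A-1)&&\text{by (1) at }u=B.
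\end{aligned}
$$

Averaging the last line over $\Theta^m$ and using (6) gives (2).

If $\psi=+\infty$ there is nothing to prove. If $\psi=-\infty$, then almost surely (5) holds for every real $c$, and we let $c\to-\infty$ in the same argument.

*For the second claim.* Fix $x$ and $1\le k\le m$, and draw $\Theta^m\sim q^m$. The $m$ positive ratios $p(x|\Theta_j)/g_m(x)$ are identically distributed and sum to $m$, so each has mean one. The average of the first $k$ of them is $g_k(x)/g_m(x)$, which thus also has mean one. By (1),

$$-\log g_m(x)\le-\log g_k(x)+\Big(\frac{g_k(x)}{g_m(x)}-1\Big).$$

Take expectations, average over $x=x_1,\dots,x_n$, and add $\mathrm{KL}[q;r]/(\beta n)$. This gives $\widetilde{\mathcal P}_{m,n}[q]\le\widetilde{\mathcal P}_{k,n}[q]$ whenever $k\le m$. Finally, $\widetilde{\mathcal P}_{1,n}=\widetilde{\mathcal R}_n$ by definition. ∎

### C.2 The Slack Term

**Theorem 2.** *Suppose that for $r$-almost every $\theta$, the variable $\log p(X|\theta)$ is $s^2$-sub-Gaussian under $\nu$. That is, it is integrable, and $\delta(x,\theta)=\log p(x|\theta)-\mathbb E_\nu[\log p(X|\theta)]$ satisfies $\mathbb E_\nu[e^{u\delta(X,\theta)}]\le e^{s^2u^2/2}$ for all real $u$. Then for all $m$, $n$ and $\beta$,*

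$$\psi\le\tfrac12s^2\beta m+\frac{\log m}{\beta m}.$$

*If $\beta m\ge1$, the last term may be dropped.*

**Proof.** Put $t=\beta m$ and fix $\theta_1,\dots,\theta_m$ satisfying the hypothesis. The function $\log g_m$ lies between the least and the greatest of the $\log p(\cdot|\theta_j)$, so it is integrable. Write

$$D(x)=\log g_m(x)-\mathbb E_\nu[\log g_m(X)],\qquad w_j(x)=\frac{p(x|\theta_j)}{m\,g_m(x)},\qquad \pi_j=\mathbb E_\nu[w_j(X)].$$

The $w_j(x)$ are positive and sum to one, and so do the $\pi_j$. Expanding the definitions and applying (1),

$$D(x)-\delta(x,\theta_j)+\log\frac{w_j(x)}{\pi_j}=\mathbb E_\nu\Big[\log\frac{w_j(X)}{\pi_j}\Big]\le0.$$

Thus $w_j(x)e^{D(x)}\le\pi_je^{\delta(x,\theta_j)}$. Summing over $j$ gives

$$e^{D(x)}\le\sum_{j=1}^m\pi_j\,e^{\delta(x,\theta_j)}.\tag{7}$$

A weighted average is at most its largest entry, so $e^{tD(x)}\le\sum_je^{t\delta(x,\theta_j)}$. If $t\ge1$, convexity of $v\mapsto v^t$ gives the better bound $e^{tD(x)}\le\sum_j\pi_je^{t\delta(x,\theta_j)}$. Hence

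$$\mathbb E_\nu\big[e^{tD(X)}\big]\le Ke^{s^2t^2/2},$$

with $K=m$ in general and $K=1$ when $t\ge1$.

Since $\lambda\Delta=t\sum_iD(X_i)$, Tonelli's theorem and independence give

$$e^{\lambda\psi}=\mathbb E_{r^m}\Big[\big(\mathbb E_\nu[e^{tD(X)}]\big)^n\Big]\le K^ne^{ns^2t^2/2}.$$

Take logarithms and divide by $\lambda=tn$. ∎
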